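# A SHARP THRESHOLD FOR CUTTING PLANES IN THE UNCAPACITATED FACILITY LOCATION PROBLEM WITH UNIFORM RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conn and Cornuéjols closed the duality gap of a small random facility location problem with three cuts, none involving more than four clients. We determine how far this approach extends. Consider $n$ clients, $n$ sites, independent service costs uniform on $[0,1]$, and a constant fixed charge $f$. Add to the strong linear programming relaxation every valid inequality that involves at most $t$ clients. We find the asymptotic value of the resulting bound, in probability, as an explicit function of $t/(\sqrt n\ln n)$. Up to $t=\sqrt{n/(8f)}\,\ln n$, all these cuts together close a vanishing fraction of the gap. At any larger constant multiple of this value they close a positive fraction, and they close almost all of it only when $t/(\sqrt n\ln n)\to\infty$. If $t=O(\sqrt n\ln n)$, then with high probability any branch and bound method that uses these cuts and branches on the facility variables needs $\exp(\Omega(\sqrt n\ln n))$ nodes.

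## 1. Statement of the Problem

Let $I$ be a set of $n$ clients and $J$ a set of $n$ sites. Opening a facility costs $f>0$, and serving client $i$ from site $j$ costs $d_{ij}$. The uncapacitated facility location problem is

$$\text{Min}\ \sum_{i\in I}\sum_{j\in J}d_{ij}y_{ij}+f\sum_{j\in J}x_j \tag{1.1}$$

$$\sum_{j\in J}y_{ij}=1\quad\text{for all } i\in I \tag{1.2}$$

$$0\le y_{ij}\le x_j\le 1\quad\text{for all } i\in I,\ j\in J \tag{1.3}$$

$$x_j \text{ integer}\quad\text{for all } j\in J. \tag{1.4}$$

Dropping (1.4) gives the *strong relaxation*. Its *condensed dual* is

$$\underset{u}{\text{Max}}\ \sum_{i\in I}u_i-\sum_{j\in J}\Big[\sum_{i\in I}(u_i-d_{ij})^+-f\Big]^+ . \tag{1.5}$$

A *cut* is an inequality

$$\sum_{i\in I}\sum_{j\in J}a_{ij}y_{ij}+\sum_{j\in J}b_jx_j\ge b_0 \tag{1.6}$$

satisfied by all solutions of (1.2)–(1.4). It *involves* client $i$ if $a_{ij}\ne0$ for some $j$. Let $Z_t$ be the value of the strong relaxation after all cuts involving at most $t$ clients have been added. Thus $Z_0$ is the linear programming bound and $Z_n$ is the integer optimum.

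We work in the *uniform cost model*: the $d_{ij}$ are independent and uniform on $[0,1]$, $f$ is fixed, and $n\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to 1. Three comments are in order.

(a) Conn and Cornuéjols [5] solve the condensed dual by projections, and each cut adds one variable to it. Their random test problem has $n=10$, profits between 0 and 100, and fixed charges of 100. After scaling and replacing profits by costs, it corresponds to $f=1$. The fraction of the gap closed by a family of cuts is unaffected by this change.

(b) The cuts defining $Z_t$ may have arbitrary real coefficients, may contain all the $x_j$, and may be chosen after seeing the data. Hence $Z_t$ limits every present or future family of cuts on $t$ clients.

(c) Our results are asymptotic and concern this model only. They make no claim about Euclidean problems.

In this paper we compute the limit of $Z_t/\sqrt n$. Section 2 states the result. Section 3 constructs a fractional solution that survives all the cuts, and Section 4 gives a small set of cuts that matches it. Section 5 treats branch and bound. Section 6 extends the results to a second class of cuts, which includes the odd cycle inequalities of every length.

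We end this section with some background. Ahn, Cooper, Cornuéjols and Frieze [1] analyzed the strong relaxation of the $k$-median problem in four random models. They found a large gap in the uniform cost model and proved lower bounds for branch and bound without cuts. Our endpoint values $Z_0$ and $Z_n$ are the fixed-charge analogues of their estimates, and we claim no novelty for them. Facets of the location polytope were found by Guignard [11], Cornuéjols and Thizy [6], and Cho, Padberg and Rao [4], who describe all facets for three clients. For later families and their separation, see [9, 10]. Dey, Molinaro and Wang [7] study the closure of a general polytope under sparse inequalities. We know of no earlier result on the asymptotic strength of cuts in the uniform cost model.

Several of our tools are borrowed. The truncated second moment of a likelihood ratio is standard in the study of planted models [2, 16]. Strengthening a moment estimate by concentration goes back to Bollobás [3] and Frieze [8]. Below the threshold, our rounding problem is close to the edge coloring of hypergraphs. The theorem of Pippenger and Spencer [15] treats edges of bounded size, which corresponds to $t=O(\sqrt n)$. The transition studied here occurs at edges of logarithmic size.

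## 2. Motivation and Theory

For $\lambda>0$ and $0\le h\le1$ let

$$g_\lambda(h)=1-(1-h)e^{-\lambda h},$$

so that $h\le g_\lambda(h)\le\min\{1,(1+\lambda)h\}$. Define

$$M(\lambda)=\int_0^1\frac{h\,dh}{g_\lambda(h)},\qquad D(\lambda)=1+\int_0^1\ln g_\lambda(h)\,dh-\lambda\Big(M(\lambda)-\frac12\Big), \tag{2.1}$$

$$\Phi(\tau)=\inf\Big\{f\kappa+\frac{M(\lambda)}{\kappa}\ :\ \lambda>0,\ \kappa>2\tau D(\lambda)\Big\} \tag{2.2}$$

for $0\le\tau<\infty$, and put $\Phi(\infty)=2\sqrt f$.

**Theorem 2.1.** *In the uniform cost model, let $0\le t\le n$ and $t/(\sqrt n\ln n)\to\tau\in[0,\infty]$. Then*

$$Z_t/\sqrt n\ \to\ \Phi(\tau)\quad\text{in probability.}$$

*With $\tau_0=1/\sqrt{8f}$, the limit satisfies*

*(i) $\Phi(\tau)=\sqrt{2f}$ for $\tau\le\tau_0$;*

*(ii) $\sqrt{2f}<\Phi(\tau)<2\sqrt f$ for $\tau_0<\tau<\infty$;*

*(iii) $\Phi(\tau)\to2\sqrt f$ as $\tau\to\infty$.*

Here is an informal explanation, on which the proofs do not rely. The relaxation opens every site to the extent $k/n$, where $k=\kappa\sqrt n$, and spreads each client over its $n/k$ nearest sites. This costs about $fk+n/(2k)$. The solution survives all cuts on a given set of $t$ clients if, as far as those clients and the $x_j$ are concerned, it is an average of integer solutions. A random set of $k$ sites has exactly one site near each of the $t$ clients with probability about $e^{-t}$. There are about $e^{k\ln(n/k)}$ such sets to choose from. This suggests the threshold $t=k\ln(n/k)$.

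Beyond the threshold, a relative entropy of only $\kappa/(2\tau)$ per client is available for improving on a random set. An entropy of $D(\lambda)$ turns out to buy a mean service cost of $M(\lambda)/k$. This leads to (2.2).

We shall need the corresponding distribution of service costs. Let $H$ solve

$$H'(s)=-g_\lambda(H(s)),\qquad H(0)=1.$$

Write $g(s)=g_\lambda(H(s))$ and $\mu(s)=e^{-\lambda H(s)}$, so that $1-g=(1-H)\mu$. Let $\psi(v)=v\ln v-v+1\ge0$. When $\lambda$ is understood, we write $M$ and $D$.

**Lemma 2.2.**

*(i) $0<H(s)\le e^{-s}$, and $g$ is a probability density on $[0,\infty)$ with mean $\int_0^\infty H=M$.*

*(ii) $D=\int_0^\infty\big[H\psi(g/H)+(1-H)\psi(\mu)\big]\,ds$.*

*(iii) For all $r\ge0$,*
$$\ln g(r)+(1+\lambda)r+\lambda H(r)+\int_r^\infty(1-\mu)\,ds=D+2\lambda M .$$

*(iv) $M$ and $D$ are continuous in $\lambda$, with $\frac12<M<1$ and $0<D<1$. The pair $(M,D)$ tends to $(1,0)$ as $\lambda\to0$ and to $(\frac12,1)$ as $\lambda\to\infty$.*

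**Proof:** Part (i) follows from the bounds on $g_\lambda$ and the substitution $h=H(s)$, $dh=-g\,ds$. The integrand in (ii) equals $g\ln(g/H)-\lambda H(1-g)$, and the same substitution gives (2.1).

For (iii), note that $g_\lambda'=e^{-\lambda h}+\lambda(1-g_\lambda)$. Hence $(\ln g)'=-\mu-\lambda(1-g)$, and the left side has derivative zero. Its value at $r=0$ is $\lambda+\int_0^\infty(1-\mu)$. Integration by parts and the identity $he^{-\lambda h}=g_\lambda-(1-e^{-\lambda h})$ give

$$\int_0^1\ln g_\lambda\,dh=-\int_0^1\frac{hg_\lambda'}{g_\lambda}\,dh=-1+\int_0^\infty(1-\mu)\,ds-\lambda\Big(M-\frac12\Big).$$

Together with (2.1) this proves (iii).

In (iv), the bounds on $M$ follow from $h<g_\lambda(h)<1$ on $(0,1)$. We have $D>0$ by (ii) and $D<1$ by (2.1). Continuity and the limits follow by dominated convergence, together with

$$\lambda\Big(M-\frac12\Big)\le\int_0^1\frac{\lambda h\,dh}{e^{\lambda h}-1}\le\frac{\pi^2}{6\lambda}.\qquad\square$$

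We can already verify (i)–(iii) of Theorem 2.1. The function $f\kappa+1/(2\kappa)$ has minimum $\sqrt{2f}$, attained only at $\kappa=2\tau_0$. So $\Phi\ge\sqrt{2f}$. If $\tau\le\tau_0$, this value of $\kappa$ is admissible for every $\lambda$, and letting $\lambda\to\infty$ gives (i).

Conversely, if $\Phi(\tau)=\sqrt{2f}$, a minimizing sequence has $\kappa\to2\tau_0$ and $M\to\frac12$. Then $\lambda\to\infty$ and $D\to1$, so $\tau\le\tau_0$. Taking $\kappa=1/\sqrt f$ and $\lambda$ small gives $\Phi(\tau)<2\sqrt f$. This proves (ii).

Finally, an admissible pair of value below $2\sqrt f$ has $\kappa<2/\sqrt f$, and so $D(\lambda)<1/(\tau\sqrt f)$. As $\tau\to\infty$ this forces $\lambda\to0$. The value is at least $2\sqrt{fM(\lambda)}$, which proves (iii).

## 3. Proof of the Upper Bound in Theorem 2.1

The proof uses five lemmas. The first describes how one client should see the open facilities. The next three realize this for any $t$ clients at once. The last builds the fractional solution.

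Assume $0<\tau<\infty$. Fix $\lambda>0$, $\kappa>2\tau D$ and $0<\varepsilon<\frac12$. Implied constants may depend on these numbers and on $f$, and $n$ is taken sufficiently large. Put

$$k=\lceil\kappa\sqrt n\rceil,\qquad p=k/n,\qquad R=\ln(1/\varepsilon),\qquad s_{ij}=-k\ln(1-d_{ij}).$$

The $s_{ij}$ are independent exponential variables of mean $k$, and $d_{ij}\le s_{ij}/k$. Let $\gamma(s)=g(s)e^{s/k}$ for $s\le R$ and $\gamma(s)=0$ otherwise. Define

$$w_{ij}=(1-\varepsilon)\,p\,\gamma(s_{ij}),\qquad N_i=\{j:s_{ij}\le R\}.$$

For a symmetric function $\ell$ of $k$ independent exponentials of mean $k$, let $\ell_a$ be its conditional expectation given $a$ of them.

**Lemma 3.1.** *There is a symmetric function $\ell$ with $0\le\ell\le B:=(1+\lambda)e^R$ such that*

*(i) $\ell_1=1$;*

*(ii) under the law with density $\ell$, given that the first coordinate equals $s\le R$, it is the smallest coordinate with probability $\gamma(s)$;*

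*(iii) $\Delta_a:=\mathbb E[\ell_a\ln\ell_a]\le(a/k)(D+o(1))$, uniformly in $a\le k$.*

**Proof:** Take $k$ clocks, each of which rings once. Until the first ring, each clock has rate $\alpha(s)/k$ at time $s$. Afterwards each remaining clock has rate $\beta(s)/k$. Here $\alpha=\beta=1$ for $s>R$, and on $(0,R]$

$$\alpha=\frac gH,\qquad \beta=\frac{e^{-s/k}-g}{e^{-s/k}-H}=\frac{\mu-\xi}{1-\xi},\quad\text{where }\ \xi=\frac{1-e^{-s/k}}{1-H}.$$

Since $1-H(s)\ge s/(1+s)$, we have $0\le\xi\le(1+R)/k$. Thus $0<\beta\le1$ and $\beta=\mu+O(1/k)$ on $(0,R]$. Also $1\le\alpha\le1+\lambda$.

Let $\ell$ be the density of the ringing times with respect to independent exponentials of mean $k$. Let $v(s)$ be the factor, $\alpha$ or $\beta$, in force just before time $s$, and let $U(s)$ be the number of clocks yet to ring. Then

$$\ell=\prod_{\text{rings at } s\le R}v(s)\ \cdot\ \exp\int_0^R(1-v(s))\frac{U(s)}k\,ds\ \le\ B.$$

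For $s\le R$, no clock has rung by time $s$ with probability $H(s)$. The probability $Y(s)$ that clock 1 has not rung therefore satisfies

$$kY'=-g-\beta\,(Y-H),\qquad Y(0)=1.$$

The unique solution is $e^{-s/k}$. Beyond $R$ we have $kY'=-Y$. This proves (i). Clock 1 rings first, at time $s\le R$, with density $g(s)/k$. This proves (ii), and in particular $\gamma\le1$.

Rings occur at total rate $vU/k$. Taking the expectation of $\ln\ell$ under the law of the clocks gives

$$\Delta_k=\int_0^R\big[H\psi(\alpha)+(e^{-s/k}-H)\psi(\beta)\big]\,ds\le D+o(1)$$

by Lemma 2.2(ii). Finally, $\Delta_a\le(a/k)\Delta_k$ is Han's inequality [12]. Indeed, $\Delta_{a+1}-\Delta_a$ is the mean relative entropy of one coordinate given $a$ others. By symmetry and convexity it is nondecreasing in $a$, and $\Delta_0=0$. $\square$

Now fix a set $K$ of $t$ clients. For $T\subseteq J$ with $|T|=a\le k$, put

$$L(T)=\prod_{i\in K}\ell_a\big((s_{ij})_{j\in T}\big).$$

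Let $W_j$ be the average of $L(S)$ over all $k$-sets $S$ containing $j$. For $i\in K$, let $W_{ij}$ be the same average with $L(S)$ replaced by 0 unless $j$ is the site of $S$ nearest to $i$.

**Lemma 3.2.** *We have $\mathbb E|W_j-1|\le n^{-1/9}$ and, for $s\le R$,*
$$\mathbb E\big[\,|W_{ij}-\gamma(s)|\ \big|\ s_{ij}=s\big]\le n^{-1/9}.$$

**Proof:** We treat both claims together, conditioning throughout on $s_{ij}=s$. Let $(X,c)$ be $(W_j,1)$, with $s$ arbitrary, or $(W_{ij},\gamma(s))$, with $s\le R$. The rows are independent, so Lemma 3.1 gives $\mathbb EX=c$.

Choose constants $\zeta$ and $C\ge1$ with $\tau D/\kappa<\zeta<\frac12$ and $B^2t/k\le C\ln n$. Put $\delta=1/(20C)$. Call a $k$-set $S\ni j$ *regular* if

$$L(T)\le n^{\zeta|T|}\quad\text{whenever } j\in T\subseteq S,\ |T|\ge\delta k.$$

Obtain $X'$ from $X$ by replacing the terms of irregular sets by 0.

*The first moment.* We use $e^z\le1+z+\frac12z^2\max(1,e^z)$ and the fact that $v\ln^2v$ is bounded on $(0,B]$. For $0<\theta\le1$ these give

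$$\mathbb E\,\ell_a^{1+\theta}\le\exp\big(\theta\Delta_a+O(\theta^2)\big)$$

in each unconditioned row. Row $i$ contributes at most $B^2$. For $j\in T\subseteq S$ with $|T|=a\ge\delta k$, it follows that

$$\mathbb E\big[L(S);\,L(T)>n^{\zeta a}\big]\le n^{-\theta\zeta a}\,\mathbb EL(T)^{1+\theta}\le B^2\exp\Big(\theta a\Big(\frac{\tau D}\kappa-\zeta+o(1)\Big)\ln n+O(\theta^2t)\Big).$$

Since $t=O(k\ln n)$, a small constant $\theta$ makes this $e^{-\Omega(k\ln n)}$. There are at most $2^k$ sets $T$. Hence

$$\mathbb E(X-X')=e^{-\Omega(k\ln n)}. \tag{3.1}$$

*The second moment.* Expand $\mathbb EX'^2$ as an average over pairs of $k$-sets $S,S'\ni j$. Let $T=S\cap S'$. The fraction of pairs with $|T|=a$ is at most

$$\binom{k-1}{a-1}p^{a-1}. \tag{3.2}$$

Suppose $a\ge\delta k$. Integrating out the columns in $S'\setminus S$ turns $L(S')$ into $L(T)$. So the pair contributes at most

$$\mathbb E[L(S)L(T);\,S\text{ regular}]\le n^{\zeta a}.$$

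As $p=O(n^{-1/2})$ and $\zeta<\frac12$, all these pairs together contribute at most

$$\sum_{a\ge\delta k}2^kp^{a-1}n^{\zeta a}=e^{-\Omega(k\ln n)}.$$

For $a<\delta k$ we ignore regularity and use Hoeffding's orthogonal decomposition [13]. If a symmetric function of $k$ independent, identically distributed variables has degree $r$ component of squared norm $\omega_r$, then its conditional expectation given $a$ of them has second moment

$$\sum_r\omega_r\binom ar\Big/\binom kr\le\sum_r\omega_r\,(a/k)^r.$$

For $\ell$ we have $\omega_0=1$ and, by Lemma 3.1(i), $\omega_1=0$. Thus every row other than $i$ contributes a factor at most $1+B^2a^2/k^2$. In row $i$ we have a symmetric function of $k-1$ variables with mean $c$, and $a-1$ variables are shared. Its factor is at most $c^2+B^2a/k$. The pair therefore contributes at most

$$(c^2+B^2a/k)\,n^{Ca^2/k}. \tag{3.3}$$

For $a\le k^{1/4}$ this is $c^2+O(k^{-1/2}\ln n)$. For $k^{1/4}<a<\delta k$, it is $O(n^{a/20})$, while (3.2) is at most $(ekp/(a-1))^{a-1}\le n^{-a/10}$ because $kp=O(1)$. This range is negligible.

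Hence $\mathbb EX'^2\le c^2+O(n^{-1/4}\ln n)$. With (3.1), this gives $\mathbb E(X'-c)^2=O(n^{-1/4}\ln n)$ and then $\mathbb E|X-c|\le n^{-1/9}$. $\square$

Lemma 3.2 concerns one set $K$ and allows exceptional sites. A cut is free to exploit the worst $K$ and the worst sites, so both defects must be removed.

A *plan* for $K$ is a random set of open sites together with a random assignment of some of the clients of $K$ to open sites. The data are fixed here, and $\Pr$ refers to the randomness of the plan. Call $V\subseteq J$ *servable* for $K$ if there is a plan using only sites of $V$ such that

$$\Pr(j\text{ open})\le(1+\varepsilon)p,\qquad \Pr(i\text{ assigned to }j)\ge w_{ij}\qquad(i\in K,\ j\in V).$$

**Lemma 3.3.** *W.h.p. every set $K$ of $t$ clients has a servable set of at least $n-n^{9/10}$ sites.*

**Proof:** Fix $K$, and let $\nu_K$ be the largest size of a servable set. The average of $L(S)$ over all $k$-sets is $W=\frac1n\sum_jW_j$, so $\mathbb E|W-1|\le n^{-1/9}$.

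Suppose $|W-1|\le\varepsilon/3$. Open a $k$-set $S$ with probability proportional to $L(S)$, and assign each client of $K$ to its nearest open site. Then $j$ is open with probability $pW_j/W$, and $i$ is assigned to $j$ with probability $pW_{ij}/W$. Consequently the sites $j$ satisfying

$$W_j\le1+\varepsilon/3,\qquad W_{ij}\ge(1-\varepsilon/3)\gamma(s_{ij})\ \text{ for all } i\in K$$

form a servable set. On $[0,R]$ we have $\gamma\ge H(R)>0$, and the event $s_{ij}\le R$ has probability at most $R/k$. Lemma 3.2 and Markov's inequality now give

$$n-\mathbb E\nu_K=O\big(n^{8/9}(1+t/k)\big)=O(n^{8/9}\ln n).$$

Subsets of servable sets are servable, and whether $V$ is servable depends only on the columns in $V$. So changing one column of the data changes $\nu_K$ by at most 1. By the bounded differences inequality [14], such a function of $n$ independent variables falls $z$ below its mean with probability at most $e^{-2z^2/n}$. Take $z=n^{7/8}$. There are only $e^{O(\sqrt n\ln^2n)}$ sets $K$, and the lemma follows. $\square$

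We record three further properties that hold w.h.p.:

$$\text{every row sum and column sum of } (p\gamma(s_{ij})) \text{ lies in } [1-2\varepsilon,\,1+\varepsilon]; \tag{3.4}$$

$$\sum_{j}p\gamma(s_{ij})s_{ij}\le M+\varepsilon\quad\text{for all } i; \tag{3.5}$$

$$|N_i\cap N_{i'}|\le\ln n\quad\text{for all } i\ne i'. \tag{3.6}$$

The sums in (3.4) have mean $1-H(R)\in[1-\varepsilon,1]$, and those in (3.5) have mean $\int_0^Rsg(s)\,ds\le M$. Their terms are independent and $O(n^{-1/2})$, so Chernoff's bound applies. The count in (3.6) is binomial with bounded mean, so it exceeds $\ln n$ with probability $n^{-\Omega(\ln\ln n)}$.

**Lemma 3.4.** *W.h.p. every set $K$ of $t$ clients has a plan with*

$$\Pr(j\text{ open})\le(1+\varepsilon)p,\qquad \Pr(i\text{ assigned to }j)\ge(1-\varepsilon)w_{ij}\qquad(i\in K,\ j\in J).$$

**Proof:** Assume (3.4), (3.6) and the conclusion of Lemma 3.3. Let $U_0$ be the complement of a largest servable set. Start with $U=U_0$ and $K^*=\emptyset$. While some $i\in K\setminus K^*$ has $|N_i\cap U|>\varepsilon/p$, add $i$ to $K^*$ and add $N_i$ to $U$.

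Fewer than $h=\lceil n^{0.45}\rceil$ clients are added. Otherwise, by (3.6), each of the first $h$ clients would have at least $\varepsilon/p-h\ln n=\Omega(\sqrt n)$ sites of $N_i\cap U_0$ shared with none of the other $h-1$. This contradicts $|U_0|\le n^{0.9}$.

For $i\in K^*$, let $P_i$ consist of the sites of $N_i$ that lie in no other $N_{i'}$ with $i'\in K^*$, and put $E_i=N_i\setminus P_i$. For $i\in K\setminus K^*$, put $E_i=N_i\cap U$. In both cases $|E_i|\le\varepsilon/p$. Make the following choices independently.

(1) Run the plan for the servable set $J\setminus U$. Its assignments of the clients outside $K^*$ are *tentative*.

(2) Each $i\in K^*$ selects at most one site of $P_i$, selecting $j$ with probability $w_{ij}$. This is possible by (3.4). The site is opened, and $i$ is tentatively assigned to it.

(3) Each $j\in U$ is also opened by its own coin, biased so that the total probability that $j$ is open equals $p$. This is possible since $w_{ij}\le p$.

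Two sites of the same $P_i$ are never both selected in (2), so they are both closed with probability at most $(1-p)^2$. Other pairs of sites in $U$ are independent. Hence any two sites of $U$ are both open with probability at most $p^2$.

If $E_i$ contains an open site, assign $i$ to one. Otherwise keep its tentative assignment, if any. A site $j\in E_i$ is the only open site of $E_i$ with probability at least

$$p-|E_i|p^2\ge(1-\varepsilon)p\ge(1-\varepsilon)w_{ij}.$$

A site $j\in N_i\setminus E_i$ is the tentative site of $i$ with probability at least $w_{ij}$. That event is independent of the sites in $E_i$, which are all closed with probability at least $1-\varepsilon$. For $j\notin N_i$ we have $w_{ij}=0$. $\square$

With Section 5 in mind, we allow some variables to be fixed in the last lemma. A solution *respects* $(J_0,J_1)$ if $x_j=0$ on $J_0$ and $x_j=1$ on $J_1$.

**Lemma 3.5.** *For fixed $f,\kappa,\lambda$ there is a function $\eta(\varepsilon)$, tending to 0 with $\varepsilon$, such that w.h.p. the following holds. For all disjoint $J_0,J_1\subseteq J$ with $|J_0|\le\varepsilon n$ and $|J_1|\le\varepsilon\sqrt n$, there is a point $(\bar x,\bar y)$ of cost at most*

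$$\big(f\kappa+M/\kappa+\eta(\varepsilon)\big)\sqrt n$$

*that satisfies every inequality involving at most $t$ clients and valid for the integer solutions respecting $(J_0,J_1)$.*

**Proof:** Choose any $S_0\subseteq J\setminus J_0$ of size $k_0=\lceil\sqrt{\varepsilon n}\,\rceil$. Let $\bar x_j$ be 0 on $J_0$, 1 on $J_1\cup S_0$, and $(1+\varepsilon)p$ elsewhere. Put $\hat y_{ij}=(1-\varepsilon)w_{ij}$ for $j\notin J_0$ and $\hat y_{ij}=0$ for $j\in J_0$. By (3.4), the remainders $z_i=1-\sum_j\hat y_{ij}$ lie in $[0,1]$ and have sum at most $6\varepsilon n$. Obtain $\bar y$ from $\hat y$ by adding $z_i$ at the site of $S_0$ nearest to $i$.

Given $K$, take the plan of Lemma 3.4 and close the sites in $J_0$. Cancel assignments at random until their probabilities equal $\hat y_{ij}$. Open further sites at random until the opening probabilities equal $\bar x_j$. Send every unassigned client to its nearest site in $S_0$. The result is a random integer solution respecting $(J_0,J_1)$. Its mean agrees with $(\bar x,\bar y)$ in all $x_j$ and in all $y_{ij}$ with $i\in K$. So $(\bar x,\bar y)$ satisfies the stated inequalities, among which are (1.2), (1.3) and the fixings.

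It remains to bound the cost. Write $d_i(S)=\min_{j\in S}d_{ij}$. For a fixed $k_0$-set $S_0$, the variable $k_0d_i(S_0)$ is stochastically dominated by an exponential of mean 1. Hence

$$\mathbb E\exp\big(\tfrac12(k_0d_i(S_0)-R)^+\big)\le1+\varepsilon .$$

Thus $\sum_i(k_0d_i(S_0)-R)^+\le4\varepsilon n$ except with probability $e^{-\varepsilon n}$. W.h.p. this holds for all of the at most $n^{k_0}$ sets $S_0$. Using (3.5), the cost is then at most

$$f\big((1+\varepsilon)k+\varepsilon\sqrt n+k_0\big)+\frac{n(M+\varepsilon)}k+\frac{(6R+4)\varepsilon n}{k_0}.$$

Since $R\sqrt\varepsilon\to0$ with $\varepsilon$, this has the required form. $\square$

Take $J_0=J_1=\emptyset$, choose $(\kappa,\lambda)$ nearly optimal in (2.2), and choose $\varepsilon$ small. We obtain, for $0<\tau<\infty$ and every fixed $\eta>0$,

$$Z_t\le(\Phi(\tau)+\eta)\sqrt n\quad\text{w.h.p.} \tag{3.7}$$

## 4. The Cuts

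We now match (3.7) with $q=\lfloor n/t\rfloor$ cuts. Let $0<\tau<\infty$, write $\Phi=\Phi(\tau)$, and define

$$G(\kappa,\lambda)=f\kappa+\frac1\kappa\Big(M(\lambda)+\frac{D(\lambda)-\kappa/(2\tau)}\lambda\Big).$$

For every $\kappa>0$,

$$\sup_{\lambda>0}G(\kappa,\lambda)\ge\Phi. \tag{4.1}$$

Indeed, if $\kappa<2\tau$, Lemma 2.2(iv) gives a $\lambda$ with $D(\lambda)=\kappa/(2\tau)$. Then $G=f\kappa+M/\kappa$, and every $\kappa'>\kappa$ is admissible with this $\lambda$ in (2.2). If $\kappa\ge2\tau$, then $\kappa$ is admissible with every $\lambda$. In that case $\Phi\le f\kappa+1/(2\kappa)$, which is the limit of $G$ as $\lambda\to\infty$.

**Construction**

(1) Fix $\varepsilon>0$. For $a=1,\dots,\lceil\Phi/(f\varepsilon)\rceil$, put $\kappa_a=a\varepsilon$ and $k_a=\lceil\kappa_a\sqrt n\rceil$. Choose $\lambda_a$ with $G(\kappa_a,\lambda_a)\ge\Phi-\varepsilon$, and let $H_a$ be the corresponding function $H$.

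(2) Choose $q$ disjoint blocks of $t$ clients, without looking at the data.

(3) For each block $K$ and site $j$, compute

$$h^K_{aj}=\frac n{tk_a}\sum_{i\in K}H_a(k_ad_{ij}),\qquad e^K_j=\sum_a\Big(h^K_{aj}-\frac{M(\lambda_a)}{\kappa_a^2}\Big)^+ .$$

(4) For each block $K$, add the inequality

$$\frac nt\sum_{i\in K}\sum_{j\in J}d_{ij}y_{ij}+\sum_{j\in J}(f+e^K_j)\,x_j\ \ge\ \big(\Phi-(f+4)\varepsilon\big)\sqrt n. \tag{4.2}$$

The surcharge $e_j^K$ falls on sites that are unusually close to the block. It almost vanishes on averaging over the blocks.

**Theorem 4.1.** *In the uniform cost model, let $t/(\sqrt n\ln n)\to\tau\in(0,\infty)$ and let $\eta>0$. If $\varepsilon$ is a sufficiently small constant, then w.h.p. all $q$ inequalities (4.2) are valid, and they raise the value of the strong relaxation to at least $(\Phi(\tau)-\eta)\sqrt n$.*

**Proof:** *The surcharges.* The variable $h^K_{aj}$ has mean at most $M(\lambda_a)/\kappa_a^2$ and variance at most $n^2/(tk_a^3)=O(1/\ln n)$. So $\mathbb Ee^K_j=o(1)$. The columns are independent, so by Chernoff's bound w.h.p. every block has at least $n/2$ sites with $e^K_j\le1$.

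Moreover $e_j^K\le\sum_ah^K_{aj}$. The right side is a sum over $i\in K$ of independent terms in $[0,1]$, with bounded total mean. It therefore has a bounded exponential moment, and $e_j^K$ has a bounded eighth moment. The blocks are independent, so the average of $e_j^K$ over the blocks exceeds $\varepsilon$ with probability $O(q^{-4})=o(1/n)$. Hence w.h.p.

$$\frac1q\sum_Ke^K_j\le\varepsilon\quad\text{for all } j. \tag{4.3}$$

*Validity.* Fix $K$ and $a$, and drop these indices. For a set $S$ of $k$ sites, let

$$X_i=k\,d_i(S)+\sum_{j\in S}H(kd_{ij}).$$

Conditioning on the nearest site gives

$$\mathbb Ee^{-\lambda X_i}=\int_0^ke^{-\lambda r-\lambda H(r)}\Big(1-\frac{r+\int_r^k(1-\mu)}k\Big)^{k-1}dr .$$

The integrand is at most $e^{-\lambda r}$. By Lemma 2.2(iii) it tends to $e^{-D-2\lambda M}g(r)$. Thus $\mathbb Ee^{-\lambda X_i}\to e^{-D-2\lambda M}$.

We also have $\ln\binom nk=(\kappa/(2\tau)+o(1))\,t$. Apply Markov's inequality to $\exp(-\lambda\sum_{i\in K}X_i)$ and take a union bound over $S$. For any fixed $\delta>0$, with probability $1-e^{-\Omega(t)}$, every $k$-set satisfies

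$$\frac1t\sum_{i\in K}X_i\ge2M+\frac{D-\kappa/(2\tau)}\lambda-\delta. \tag{4.4}$$

Multiply (4.4) by $n/k$. The left side becomes $\frac nt\sum_{i\in K}d_i(S)+\sum_{j\in S}h_j$, and $h_j\le e_j+M/\kappa^2$. Taking $\delta=\varepsilon\kappa/2$, we get

$$\frac nt\sum_{i\in K}d_i(S)+\sum_{j\in S}(f+e_j)\ge(G(\kappa,\lambda)-\varepsilon)\sqrt n\ge(\Phi-2\varepsilon)\sqrt n. \tag{4.5}$$

W.h.p. this holds for all blocks and all $a$.

Now consider an integer solution with open set $S$. If $|S|$ exceeds every $k_a$, then $f|S|\ge\Phi\sqrt n$ and (4.2) holds. Otherwise enlarge $S$ to size $k_a$, for the least possible $a$, using at most $\varepsilon\sqrt n+1$ sites with $e_j\le1$. No distance $d_i(S)$ increases, and the charges increase by at most $(f+1)(\varepsilon\sqrt n+1)$. So (4.5) implies (4.2).

*The bound.* Add the inequalities (4.2) with weights $t/n$. By (4.3), every point of the strengthened relaxation satisfies

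$$\sum_{i,j}d_{ij}y_{ij}+(f+\varepsilon)\sum_jx_j\ge\frac{qt}n\big(\Phi-(f+4)\varepsilon\big)\sqrt n .$$

The left side is at most $1+\varepsilon/f$ times the cost, and $qt/n\to1$. $\square$

**Proof of Theorem 2.1.** Properties (i)–(iii) were proved in Section 2. For $0<\tau<\infty$, convergence follows from (3.7) and Theorem 4.1.

For $\tau=0$, set every $u_i=(1-\varepsilon)\sqrt{2f/n}$ in (1.5). Each sum $\sum_i(u_i-d_{ij})^+$ has mean $(1-\varepsilon)^2f$ and independent terms of size $O(n^{-1/2})$. W.h.p. all these sums are at most $f$, so $Z_0\ge(1-\varepsilon)\sqrt{2fn}$. The matching upper bound follows from the case $\tau=\tau_0$, since $Z_t$ is nondecreasing in $t$.

For $\tau=\infty$, opening the first $\lceil\sqrt{n/f}\,\rceil$ sites costs $(2\sqrt f+o(1))\sqrt n$ in probability, by Chebyshev's inequality. The matching lower bound follows from monotonicity and (iii). $\square$

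**Remarks**

(a) For $0<\tau<\infty$, the whole family of cuts on $t$ clients is matched, to any fixed relative accuracy, by adding $O(\sqrt n/\ln n)$ variables to the condensed dual. In this model the approach of [5] is therefore limited by the number of clients in each cut, while the number of cuts can remain small.

(b) The inequalities (4.2) are easy to write down, but they are valid only with high probability. We do not give an efficient way to certify their validity for a particular instance.

## 5. Relationship with Branch and Bound

Consider a tree in which each internal node branches on a variable $x_j$ not yet fixed. The *bound* at a node is the value of the strong relaxation with the node's fixings and with all inequalities on at most $t$ clients that are valid for the node's integer solutions. This includes cuts that are only locally valid. An infeasible node has bound $+\infty$.

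**Theorem 5.1.** *In the uniform cost model, let $t/(\sqrt n\ln n)\to\tau<\infty$ and let $\eta>0$. There is a constant $c>0$ such that w.h.p. every tree whose leaves all have bound at least $(\Phi(\tau)+\eta)\sqrt n$ has at least $\exp(c\sqrt n\ln n)$ nodes. In particular, every tree that proves optimality has $\exp(\Omega(\sqrt n\ln n))$ nodes.*

**Proof:** If $\tau=0$, increase $t$ so that $\tau=\tau_0$. This does not change $\Phi$ and can only raise the bounds.

By Lemma 3.5, there is an $\varepsilon>0$ such that w.h.p. no node with at most $\varepsilon n$ variables fixed to 0 and at most $\varepsilon\sqrt n$ fixed to 1 is a leaf. Let $a=\lfloor\varepsilon\sqrt n\rfloor$ and $b=\lfloor\varepsilon n\rfloor$. Every 0,1 sequence of length $b$ with $a$ ones can then be followed from the root. Different sequences lead to different nodes, so the number of nodes is at least

$$\binom ba\ge(b/a)^a=\exp(\Omega(\sqrt n\ln n)).$$

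The last assertion follows because $Z_n/\sqrt n\to2\sqrt f>\Phi(\tau)$. $\square$

The order of the exponent is best possible. Even without cuts, a node with more than $Z_n/f$ open sites can be discarded. So w.h.p. there is a tree with $\exp(O(\sqrt n\ln n))$ nodes that proves optimality.

## 6. Extensions

Some classical cuts involve many clients but only a few sites for each client. The odd cycle inequalities, of which the cut (1.15) in [5] is the smallest, have at most two nonzero coefficients $a_{ij}$ for each $i$. Fix a function $\sigma(n)=o(\sqrt n)$, and call an inequality *thin* if it has at most $\sigma$ nonzero coefficients $a_{ij}$ for each client $i$.

**Proposition 6.1.** *Theorems 2.1 and 5.1 remain true if all valid thin inequalities are added as well, whatever the number of clients they involve.*

**Proof:** Additional cuts can only raise the bound, and never above the integer optimum. So it suffices to show that the point $(\bar x,\bar y)$ of Lemma 3.5 satisfies any thin inequality valid for the solutions respecting $(J_0,J_1)$.

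Let $T_i=\{j:a_{ij}\ne0\}$. Mark each site outside $J_0$ independently with probability $p$. Open the marked sites, and open further sites at random until the opening probabilities equal $\bar x_j$.

A site $j\in T_i\setminus J_0$ is the only marked site of $T_i$ with probability at least $p(1-\sigma p)\ge\hat y_{ij}$. These events are disjoint. We can therefore assign $i$ to each $j\in T_i$ with probability exactly $\hat y_{ij}$. The remaining probability is at least $z_i$. Use $z_i$ of it to assign $i$ to its nearest site in $S_0$. Use the rest on a site of $S_0\setminus T_i$, which exists since $k_0>\sigma$.

The mean of this random integer solution agrees with $(\bar x,\bar y)$ on every variable of the inequality. $\square$

Two questions remain. We have kept $f$ constant, so that about $\sqrt n$ facilities are open. For other growth rates of $f$, the count in Section 2 suggests a threshold at $t=k\ln(n/k)$, but Lemmas 3.2 and 3.4 would need new estimates. It would also be interesting to know whether any cuts whose validity can be checked in polynomial time close a positive fraction of the gap in this model.
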